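# WEIGHTED UNIFORM DEVIATIONS OF KERNEL DENSITY ESTIMATORS: THE LIMIT LAW FOR ARBITRARY BANDWIDTHS

Claude

*Autonomous unpublished manuscript*

Let $f_n$ be a kernel estimator of a density $f$ in $d$ dimensions, and let $\Psi$ be a positive weight. We determine the law of $\|\Psi(f_n-Ef_n)\|_\infty$ up to a factor $1+o(1)$ in its argument, assuming that $f$ and $\Psi$ vary slowly on the scale of the bandwidth $h_n$. No tail condition, no growth relation between $\Psi$ and $f$, and no regularity or lower bound for $h_n$ is required. A series test gives the exact almost sure upper limit for every slowly oscillating norming. As an application, the theorems of Giné, Koltchinskii and Zinn for the classical norming are extended, with new constants, to slowly varying bandwidths and down to $nh_n^d\asymp\log n$. Their description of the deviation by a constant and the largest single summand can fail even when $nh_n^d/\log n\to\infty$, because clusters of several observations take over.

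**1. Introduction.** Let $X,X_1,X_2,\dots$ be i.i.d. with density $f$ on $\mathbf R^d$. The estimator of Rosenblatt (1956) and Parzen (1962) is

$$f_n(t)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{X_i-t}{h_n}\Big).$$

The exact size of its uniform deviation from the mean was found by Stute (1984) on compact sets, and by Deheuvels (2000) and Giné and Guillou (2002) on the whole space. Our subject is the weighted deviation

$$T_n:=nh_n^d\sup_{t:f(t)>0}\Psi(t)|f_n(t)-Ef_n(t)|,\tag{1.1}$$

where $\Psi$ may be unbounded.

The basic results are due to Giné, Koltchinskii and Zinn (2004), henceforth GKZ. Besides smoothness conditions, they assume that $\Psi f^\beta$ is bounded for some $\beta<1/2$, and that $h_n^d$ is regularly varying with exponent in $(-1,0)$. Let $\lambda_n\sim(2nh_n^d|\log h_n^d|)^{1/2}$. They prove that $T_n/\lambda_n$ is stochastically bounded if and only if $n\Pr\{\Psi(X)>\lambda_n\}$ is bounded, and that then

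$$\frac{T_n}{\lambda_n}=\big(\|K\|_2\|\Psi f^{1/2}\|_\infty\big)\vee\max_{i\le n}\frac{\|K\|_\infty\Psi(X_i)}{\lambda_n}+o_p(1).\tag{1.2}$$

Almost surely, $T_n/\lambda_n$ converges to the constant in (1.2) if $\sum\Pr\{\Psi(X)>\lambda_n\}<\infty$, and is unbounded otherwise. For $\beta\le1$ and larger regularly varying normings, they obtain analogous results in which only the maximum term remains.

Dony and Einmahl (2006) made the boundedness statements uniform over bandwidths between two such regularly varying sequences. Giné, Koltchinskii and Sakhanenko (2004) found, for $d=1$, conditions for a Gumbel limit after centering, and identified the other possible limits in their setting. Smaller bandwidths have been studied without weights. For $nh_n^d\asymp\log n$, see Deheuvels and Mason (1992) and Varron (2012). For uncentered scan statistics, including sparser regimes, see Penrose (2003) and McDiarmid and Müller (2011).

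Our first question is what replaces (1.2) when the restrictions on the bandwidth, on the growth of $\Psi$ and on the tail of $\Psi(X)$ are all dropped. Theorem 2.1 answers it with one explicit distribution function. The formula accounts for Gaussian fluctuations, Poisson large deviations, clusters of any fixed number of observations, and empty windows. Theorem 2.4 is its almost sure counterpart.

The second question is what remains of the simple criteria of GKZ for the norming $\lambda_n$. Theorem 3.1 shows that they survive, with modified constants, from $|\log h_n|\gg\log\log n$ down to $nh_n^d\asymp\log n$. On the other hand, Example 3.5 satisfies the convergence test of GKZ and all their hypotheses except the one on the exponent of $h_n^d$. It has $nh_n^d/\log n\to\infty$, and yet both (1.2) and their almost sure limit fail.

The results are of first order, so they do not contain the Gumbel limits mentioned above, and we do not consider uniformity in the bandwidth. We take $\{f>0\}$ to be a box, such as $\mathbf R^d$ or an orthant, whereas GKZ allow more general open sets.

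Several of our tools are borrowed. The use of a finite net, Talagrand's inequality and Poissonization follows Deheuvels and Mason (1992) and Einmahl and Mason (2000). The Poisson rate function and the counting of clusters are familiar from the work on scan statistics just cited. The idea of splitting the space according to the size of the weight comes from GKZ.

*Assumptions and notation.* Distances and diameters refer to $|x|=\max_i|x_i|$. Throughout, $B$ is a product of open intervals, bounded or not, $f$ and $\Psi$ are positive and continuous on $B$, and $f=0$ off $B$. The *window* at $t$ is $\Delta(t,h)=t+h[-1/2,1/2]^d$. We put

$$Z_m(t,h)=\sum_{i=1}^m\Big[K\Big(\frac{X_i-t}h\Big)-EK\Big(\frac{X-t}h\Big)\Big],\qquad Z_n(t)=Z_n(t,h_n),$$

so that $T_n=\sup_B\Psi|Z_n|$. The kernel may change sign. We always assume:

(K) $K$ is Borel, vanishes off $[-1/2,1/2]^d$, and $\kappa:=\sup|K|=\operatorname{ess\,sup}|K|\in(0,\infty)$. The $\varepsilon$-covering numbers in $L_2(P)$ of $\{K((\cdot-t)/h):t\in\mathbf R^d,h>0\}$ are bounded by a polynomial in $1/\varepsilon$, uniformly over probability measures $P$.

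As explained in GKZ, the covering bound holds for the usual kernels, and the classes involved are image admissible Suslin, so they can be treated as if they were countable.

For $G\subset B$, let

$$\operatorname{osc}(G,r)=\sup\Big\{\Big|\log\frac{f(s)}{f(t)}\Big|+\Big|\log\frac{\Psi(s)}{\Psi(t)}\Big|:t\in G,\ s\in B,\ |s-t|\le r\Big\}.$$

(L) $h_n\to0$, and there are Borel sets $G_n\subset B$ such that $n\Pr\{X\notin G_n\}\to0$ and $\operatorname{osc}(G_n,Rh_n)\to0$ for every $R<\infty$.

(L′) Condition (L) holds with increasing sets $G_n$ such that $\sum\Pr\{X\notin G_n\}<\infty$.

If $\log f$ and $\log\Psi$ are uniformly continuous on $B$, then (L′) holds for *every* sequence $h_n\to0$. For the standard normal density, with $\Psi$ a power of $f$ or of $1+|t|$, it holds whenever $h_n\sqrt{\log n}\to0$.

The letters $C,c$ denote positive constants independent of $n$, of the location and of the level $x$. We write $\varphi(u)=(1+u)\log(1+u)-u$ and $\psi(u)=e^u-1-u$. The following known results will be used.

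PROPOSITION 1.1. *For a class $\mathcal G$, let $S_m=\sup_{g\in\mathcal G}|\sum_{i\le m}(g(X_i)-Eg(X))|$.*

(i) [van der Vaart and Wellner (1996), Theorem 2.14.1.] *If $\mathcal G$ is uniformly bounded, has polynomial covering numbers as in* (K), *and its members vanish off a set $Q$, then $ES_n\le C(n\Pr\{X\in Q\})^{1/2}$.*

(ii) [Talagrand's inequality in Bousquet's form; Giné and Nickl (2016), Theorem 3.3.9.] *If $|g-Eg(X)|\le U$ on $\mathcal G$ and $V\ge n\sup_{\mathcal G}\operatorname{Var}g(X)+2UES_n$, then*
$$\Pr\{\max_{m\le n}S_m\ge ES_n+z\}\le\exp\{-VU^{-2}\varphi(Uz/V)\}.$$

(iii) [Arratia, Goldstein and Gordon (1989), Theorem 1.] *Let $W=\sum I_\alpha$, where $\alpha\subset\{1,\dots,n\}$ is nonempty and the indicator $I_\alpha$ is a function of $(X_i)_{i\in\alpha}$. Then*
$$|\Pr\{W=0\}-e^{-EW}|\le\sum_{\alpha\cap\alpha'\ne\varnothing}EI_\alpha EI_{\alpha'}+\sum_{\alpha\cap\alpha'\neq\varnothing,\ \alpha\ne\alpha'}EI_\alpha I_{\alpha'}.$$

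(iv) [Cf. Deheuvels and Mason (1992).] *Let $\Pr\{X\in Q\}\le1/2$. An event determined by the points in $Q$ is at most twice as likely for the sample of size $n$ as for a Poisson process of intensity $nf$.*

(v) [Montgomery-Smith (1993).] $\Pr\{\max_{m\le n}S_m>z\}\le9\Pr\{S_n>z/30\}$.

**2. Arbitrary bandwidths and normings.** Two quantities attached to $K$ enter the answer. The first is the rate function

$$J(w)=I(w)\wedge I(-w),\qquad I(w)=\sup_s\{sw-H(s)\},\qquad H(s)=\int\psi(sK(u))\,du.$$

We set $\Gamma(\mu,y)=\mu J(y/\mu)$.

The second measures clusters. Let $K^*(u_1,\dots,u_k)=\sup_t|\sum_iK(u_i-t)|$. Put $V_1(y)=1_{\{y<\kappa\}}$ and, for $k\ge2$,

$$V_k(y)=\operatorname{vol}\{(u_2,\dots,u_k):\operatorname{diam}\{0,u_2,\dots,u_k\}\le1,\ K^*(0,u_2,\dots,u_k)>y\}.$$

Now define

$$\theta(\mu,y)=\begin{cases}\sum_{k\ge1}V_k(y)\mu^k/k!,&\mu\le1,\\ e^{-\Gamma(\mu,y)},&\mu>1,\end{cases}\qquad\Lambda_n(x)=\frac1{h_n^d}\int_B\theta\Big(nh_n^df(t),\frac x{\Psi(t)}\Big)dt.$$

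Finally, the contribution of empty windows is

$$b_n=\sup\big\{n\Psi(t)|EK((X-t)/h_n)|:t\in B,\ n\Pr\{X\in\Delta(t,h_n)\}\le1\big\},$$

with $\sup\varnothing=0$.

THEOREM 2.1. *Assume* (L), *and let $F_n(x)=1_{\{x\ge b_n\}}e^{-\Lambda_n(x)}$. For every $\varepsilon\in(0,1/2)$, uniformly in $x>0$,*

$$F_n((1-\varepsilon)x)-o(1)\le\Pr\{T_n\le x\}\le F_n((1+\varepsilon)x)+o(1).\tag{2.1}$$

*In particular, for any $a_n>0$, the sequence $T_n/a_n$ is stochastically bounded if and only if*
$$b_n=O(a_n)\quad\text{and}\quad\lim_{u\to\infty}\limsup_{n}\Lambda_n(ua_n)=0.$$
*It converges in distribution to a law $F$ if and only if $F_n(a_n\,\cdot)\to F$ weakly.*

The proof needs some elementary estimates, a partition of $B$, and two lemmas.

*Estimates for $J$ and $\theta$.* If $K$ takes both signs on sets of positive measure, then $I$ is finite and convex. If $K\ge0$ a.e., then $H(s)\ge H(-s)$ for $s\geq 0$, so $J=I<\infty$ on $[0,\infty)$. The case $K\le0$ is symmetric. Thus $J$ is continuous, and the minimum defining it is attained at a sign for which $\{\pm K>0\}$ has positive measure.

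For $0<\kappa'<\kappa$, let $v=\max_\pm\operatorname{vol}\{\pm K>\kappa'\}\in(0,1]$. Comparing $H$ with $\psi(|s|\kappa)$ and $v\psi(|s|\kappa')$ gives $\varphi(w/\kappa)\le J(w)\le v\varphi(w/(v\kappa'))$. Together with the expansion of $H$ at $0$, this yields

$$J(w)\le Cw^2,\qquad J(w)\sim\frac{w^2}{2\|K\|_2^2}\ \ (w\to0),\qquad J(w)\sim\frac w\kappa\log w\ \ (w\to\infty).\tag{2.2}$$

By convexity of $I$, for $a\ge1$,

$$\Gamma(\mu,ay)\ge a\Gamma(\mu,y),\qquad\Gamma(\mu,y/a)\le\Gamma(a\mu,y)\le\Gamma(\mu,y).\tag{2.3}$$

Put $k(y)=\lfloor y/\kappa\rfloor+1$. We have $V_j\le2^{d(j-1)}$, and $V_j(y)=0$ for $j<k(y)$. Placing all $j$ points in the set that defines $v$ shows that $V_j(y)\ge v^{j-1}$ for $y\le j\kappa'$. Hence, for $\mu\le1$ and $k=k(y)$,

$$0\le\theta(\mu,y)-\frac{V_k(y)\mu^k}{k!}\le C\mu^{k+1},\qquad\theta(\mu,y)\ge\frac{(v\mu)^j}{j!}\quad\text{if }y\le j\kappa'.\tag{2.4}$$

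For all $\mu$, the function $\theta$ is nonincreasing in $y$, and $\theta\le C(\mu\wedge1)$.

*Blocks.* Write $h=h_n$. By (L), we can choose $\omega_n\to\infty$ with $\omega_nh\to0$ and $\operatorname{osc}(G_n,4\omega_nh)\to0$. Partition $B$ into boxes with sides between $\omega_nh$ and $2\omega_nh$. Those within distance $h$ of $G_n$ are called *blocks*. In each block $A$ fix a point $t_A$, and for a level $x>0$ set

$$N_A=h^{-d}\operatorname{vol}A,\qquad\mu_A=nh^df(t_A),\qquad y_A=x/\Psi(t_A).$$

On the part of $B$ within distance $\omega_nh$ of $A$, the ratios $f/f(t_A)$ and $\Psi/\Psi(t_A)$ tend to $1$, uniformly in $A$. This will be used without further comment.

If $t$ lies in no block, then $\Delta(t,2h)$ misses $G_n$. If $\Lambda_A$ denotes the part of the integral $\Lambda_n$ that comes from $A$, then

$$0\le\Lambda_n(x)-\sum_A\Lambda_A(x)\le Cn\Pr\{X\notin G_n\}.\tag{2.5}$$

For large $n$, each block contains at least $5^{-d}N_A$ disjoint cubes of side $4h$. Their centers are the *test points*. The windows at all test points are disjoint and have total probability at most $1/2$. We write $\tilde Z_\nu(t)$ for the sum of $K((\cdot-t)/h)$ over a Poisson process of intensity $\nu f$, minus its expectation.

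Given a constant $L>2\kappa\vee1$, call $A$ *light at level $x$* if $y_A\ge L(1\vee\sqrt{\mu_A})$, and *heavy* otherwise. Let $\gamma_n(x)$ be the supremum of $\mu_A$ over the heavy blocks.

LEMMA 2.2. *Let $\varepsilon\in(0,1/2)$ and $M\ge1$. If $\delta\in(0,1/2)$ is small enough and $L,n$ are large enough, the following hold for every $x$ and every block $A$ that is light at level $x$.*

(a) $M\Lambda_A((1+\varepsilon)x)\le\Lambda_A((1+\varepsilon/2)x)$.

(b) $\Pr\{\sup\Psi(t)|Z_m(t,h')|>x\}\le\Lambda_A((1-\varepsilon)x)/M$, *where the supremum is over $t\in A$, $m\le e^\delta n$ and $|\log(h'/h)|\le\delta$.*

(c) $\Pr\{\Psi(t)|\tilde Z_\nu(t)|>x\}\ge\Lambda_A((1+\varepsilon)x)/N_A$ *for all test points $t\in A$ and all $\nu\in[e^{-\delta}n,n]$.*

PROOF. Fix $\eta>0$ much smaller than $\varepsilon$. For $y\ge(L/4)(1\vee\sqrt\mu)$ we shall prove

$$e^{-\Gamma(\mu,(1+\eta)y)}\le\theta(\mu,y)\le e^{-\Gamma(\mu,(1-\eta)y)}.\tag{2.6}$$

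For such $y$, with $\mu=\mu_A$, we shall also prove

$$\Pr\Big\{\sup_{t\in Q\cap A,\,m,\,h'}|Z_m(t,h')|>y\Big\}\le C_\eta e^{-\Gamma(\mu,(1-2\eta)y)},\tag{2.7}$$

$$\Pr\{|\tilde Z_\nu(t)|>y\}\ge\tfrac12e^{-\Gamma(\mu,(1+3\eta)y)}.\tag{2.8}$$

Here $Q$ is any cube of side $h$ meeting $A$, the point $t$ in (2.8) is a test point, and $C_\eta$ does not depend on $L$.

These bounds suffice. In this range $\Gamma(\mu,y)\ge\mu\varphi(y/(\kappa\mu))\ge cL$. So, by (2.3), a change of $y$ by a factor $1\pm\eta$ absorbs any fixed constant in front of the exponential once $L$ is large. It also absorbs the variation of $f$ and $\Psi$ over $A$. Finally, $A$ is covered by at most $2^dN_A$ cubes $Q$.

*Proof of* (2.6). Only $\mu\le1$ needs attention. With $k=k(y)$ and $j=\lceil y/\kappa'\rceil$,
$$(v\mu/j)^j\le\theta(\mu,y)\le C(2^de\mu/k)^k.$$
Since $\kappa'<\kappa$ is arbitrary, $-\log\theta\sim(y/\kappa)\log(y/\mu)\sim\Gamma(\mu,y)$ as $y\to\infty$, uniformly in $\mu\le1$. Now apply (2.3).

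*Proof of* (2.7). The functions $g=K((\cdot-t)/h')$ in question vanish off a cube $Q'$ of side $3h$, and $e^\delta n\Pr\{X\in Q'\}\le C\mu$. The event in (2.7) therefore requires at least $k=(y-C\mu)/\kappa$ of the first $e^\delta n$ observations to fall in $Q'$. If $y\ge R\mu$ with $R=R(\eta)$ large, this has probability at most $(C\mu/k)^k\le e^{-(1-\eta)\Gamma(\mu,y)}$, by (2.2).

Let now $y<R\mu$, so that $\mu\ge L/(4R)$. Take a $\zeta$-net among the functions $g$, in $L_2$ of the law of $X$ given $X\in Q'$. By (K), its size is bounded in terms of $\zeta$. For each $g$ and $m\le e^\delta n$,

$$\log Ee^{s\sum_{i\le m}(g(X_i)-Eg(X))}\le mE\psi(sg(X))\le a\mu H(s),$$

where $a>1$ is as close to $1$ as we wish if $\delta$ is small and $n$ is large. By Doob's inequality and (2.3), the probability that some centered partial sum of some member of the net exceeds $(1-\eta)y$ in absolute value is at most $C_\zeta e^{-\Gamma(\mu,(1-2\eta)y)}$.

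It remains to treat the differences between the functions $g$ and their nearest members of the net. By Proposition 1.1(i), the expected supremum for this class is at most $C\sqrt\mu$, which is at most $\eta y/2$ for large $L$. In Proposition 1.1(ii) take $U=4\kappa$, $z=\eta y/2$ and $V=C_1\zeta^2\mu$. This $V$ is admissible for $L$ large, depending on $\zeta$ and $R$. Since $\varphi(u)/u^2$ decreases and $y/\mu<R$, the resulting exponent is at least

$$\frac{y^2}\mu\cdot\frac{C_1\zeta^2}{U^2R^2}\,\varphi\Big(\frac{U\eta R}{2C_1\zeta^2}\Big).$$

The coefficient of $y^2/\mu$ tends to infinity as $\zeta\to0$. By (2.2), the exponent thus exceeds $\Gamma(\mu,y)$ for a suitable $\zeta=\zeta(\eta)$. This proves (2.7).

*Proof of* (2.8). The function $\Phi(s)=\log Ee^{s\tilde Z_\nu(t)}$ lies between $\mu H(s)/a$ and $a\mu H(s)$, with $a$ as above. Let $w=a(1+2\eta)y/\mu$. Changing the sign of $K$ if necessary, we may assume that $J(w)=I(w)$ and $\operatorname{vol}\{K>0\}>0$.

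Choose $s>0$ with $\Phi'(s)=(1+\eta)y$. Under the law tilted by $e^{s\tilde Z_\nu(t)}$, the variable $\tilde Z_\nu(t)$ has mean $(1+\eta)y$ and variance
$$\Phi''(s)\le\Phi''(0)+\kappa\Phi'(s)\le C(\mu+y)\le\eta^2y^2/2$$
for large $L$. So it lies in $(y,(1+2\eta)y)$ with tilted probability at least $1/2$. Hence
$$\Pr\{\tilde Z_\nu(t)>y\}\ge\tfrac12e^{\Phi(s)-s(1+2\eta)y}\ge\tfrac12e^{-(\mu/a)I(w)},$$
which gives (2.8). $\square$

For heavy blocks we use (2.4) instead. Fix $0<s_-<s<s_+\le2$, and put

$$k_A=k(sy_A),\qquad\pi_A=N_AV_{k_A}(sy_A)\mu_A^{k_A}/k_A!.$$

If $A$ is heavy and $\mu_A\le1/2$, then $k_A\le k(2L)$. Uniformly over such blocks,

$$\begin{aligned}\Lambda_A(s_-x)&\ge cN_A\mu_A^{k_A}\vee(1-o(1))\pi_A,\\ \Lambda_A(s_+x)&\le(1+o(1))\pi_A+CN_A\mu_A^{k_A+1}\le CN_A\mu_A^{k_A}.\end{aligned}\tag{2.9}$$

LEMMA 2.3. (a) *For any $L$, if $\Lambda_n(2x_n)$ is bounded along a subsequence, then $\gamma_n(x_n)\to0$ along it.*

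(b) *For $\varepsilon\in(0,1/2)$ there are $c,\delta>0$ such that, for large $n$, all $x$, all blocks $A$, all test points $t\in A$ and all $\nu\in[e^{-\delta}n,n]$,*

$$\Pr\{|\tilde Z_\nu(t)|>(x/\Psi(t))\vee(\kappa/2)\}\ge c\Lambda_A((1+\varepsilon)x)/N_A,\tag{2.10}$$

$$\Pr\{T_n\le x\}\le2\exp\{-c[\Lambda_n((1+\varepsilon)x)-1]\}.\tag{2.11}$$

PROOF. By (2.2) and (2.4), $\theta$ is bounded away from zero on every set $\{\mu\ge\mu_0,\ y\le C(1\vee\sqrt\mu)\}$ with $\mu_0>0$. So a heavy block with $\mu_A\ge\mu_0$ has $\Lambda_A(2x)\ge cN_A\ge c\,\omega_n^d$. This proves (a).

For light blocks, (2.10) is Lemma 2.2(c). A heavy block with $\mu_A\ge\mu_0$ is light at the higher level $L\Psi(t_A)(1\vee\sqrt{\mu_A})$. Lemma 2.2(c) at that level bounds the probability in (2.10) below by a positive constant, while $\Lambda_A/N_A\le C$.

Let finally $A$ be heavy with $\mu_A<\mu_0$. Take $s=1+\varepsilon/2$ and $\kappa'=\kappa/(1+\varepsilon/4)$. With probability at least $c\mu_A^{k_A}$, the window at $t$ contains exactly $k_A$ Poisson points, whose kernel values have the same sign and exceed $\kappa'$ in absolute value. Then $|\tilde Z_\nu(t)|\ge k_A\kappa'-C\mu_0$. Since $k_A\kappa\ge sy_A\vee\kappa$, this exceeds the threshold in (2.10) if $\mu_0$ is small. Now (2.9) gives (2.10).

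The Poisson sums at different test points are independent. So (2.11) follows from (2.10), Proposition 1.1(iv) and (2.5). $\square$

PROOF OF THEOREM 2.1. It is enough to consider an arbitrary sequence of levels $x=x_n$, and we may pass to subsequences.

*Empty windows.* We claim that

$$x_n<b_n\quad\text{implies}\quad\Pr\{T_n\le x_n\}\to0.\tag{2.12}$$

Choose $t_n$ with $p_n:=n\Pr\{X\in\Delta(t_n,h)\}\le1$ and $n\Psi(t_n)|EK((X-t_n)/h)|>x_n$. If $p_n\to0$, this window is empty with probability tending to one, and then $T_n>x_n$. If $p_n\ge c$, then $t_n$ lies in a block with $\mu_A\ge c/2$ and $y_A\le2\kappa$. This block is heavy, so $\Lambda_n(2x_n)\to\infty$ by Lemma 2.3(a), and (2.11) applies.

*Clusters.* Fix $s\in(1/2,2)$, and suppose for the moment that

$$\gamma_n:=\gamma_n(x_n)\to0,\qquad U_n:=\sum_{A\text{ heavy}}N_A\mu_A^{k_A}=O(1).\tag{2.13}$$

Let $A^\circ$ consist of the points of $A$ at distance more than $2h$ from its complement. Let $W$ count the index sets $\alpha$ for which there is a heavy $A$ with the following properties: $\alpha$ has $k_A$ elements, the points $X_i$, $i\in\alpha$, lie in $A^\circ$ and have diameter at most $h$, and $K^*((X_i/h)_{i\in\alpha})>sy_A$. A change of variables gives $EW=(1+o(1))\sum\pi_A=O(1)$, where the sum is over heavy blocks.

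We apply Proposition 1.1(iii). By exchangeability, its first sum is at most $C(EW)^2/n$. Two distinct counted sets that overlap belong to the same block. Their union has diameter at most $2h$ and between $k_A+1$ and $2k_A$ elements. So the second sum is at most $C\gamma_nU_n$, and

$$\Pr\{W=0\}=\exp\Big\{-\sum\pi_A\Big\}+o(1).\tag{2.14}$$

Call a set of observations an *$A$-cluster* if it has diameter at most $2h$ and comes within distance $h$ of $A$. Let $\Omega_n$ be the event that all $n$ observations lie in $G_n$ and that, for every heavy $A$, no $A$-cluster has $k_A+1$ elements and every $A$-cluster with $k_A$ elements lies in $A^\circ$. Bounding the expected number of exceptions gives
$$\Pr(\Omega_n^c)\le n\Pr\{X\notin G_n\}+C(\gamma_n+\omega_n^{-1})U_n\to0.$$

On $\Omega_n$, for large $n$, we have two implications:

$$s>1,\ W\ge1\quad\Longrightarrow\quad T_n>x,\tag{2.15}$$

$$s<1,\ W=0,\ x\ge b_n\quad\Longrightarrow\quad\Psi|Z_n|\le x\text{ outside the light blocks}.\tag{2.16}$$

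To see (2.15), note that a counted set has $K^*\ge sy_A\vee\kappa$. Take $t$ at which its kernel sum nearly attains $K^*$. Then $t\in A$, and the window at $t$ contains no other observation. The centering is $O(\gamma_n)$, so $\Psi(t)|Z_n(t)|>x$.

To see (2.16), let $t$ lie outside the light blocks. Then $n\Pr\{X\in\Delta(t,h)\}\le1$, so $\Psi(t)|Z_n(t)|\le b_n$ if the window is empty. Otherwise $t$ lies in a heavy block $A$, and its window holds at most $k_A$ observations. As $W=0$, we must have $k_A\ge2$, and so $y_A\ge\kappa$. The kernel sum is at most $sy_A$ in absolute value, either because it has fewer than $k_A$ terms or because $W=0$. Thus $|Z_n(t)|\le sy_A+C\gamma_n\le x/\Psi(t)$.

*The lower bound in* (2.1). Suppose that $F_n((1-\varepsilon)x_n)\ge\Pr\{T_n\le x_n\}+\eta$ along a subsequence, for some $\eta>0$. Then $x_n\ge b_n$ and $\Lambda_n((1-\varepsilon)x_n)\le\log(1/\eta)$. Choose $M>2\eta^{-1}\log(1/\eta)$, take $L$ from Lemma 2.2, and let $s=1-\varepsilon/2$.

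Lemma 2.3(a) and (2.9) give (2.13), and also $\sum\pi_A\le\Lambda_n((1-\varepsilon)x_n)+o(1)$. By Lemma 2.2(b), the level $x_n$ is exceeded on some light block with probability at most $\eta/2$. So (2.14) and (2.16) yield
$$\Pr\{T_n\le x_n\}\ge F_n((1-\varepsilon)x_n)-\eta/2-o(1),$$
a contradiction.

*The upper bound in* (2.1). Suppose that $\Pr\{T_n\le x_n\}\ge F_n((1+\varepsilon)x_n)+\eta$ along a subsequence. By (2.12), eventually $x_n\ge b_n$. By (2.11), $\Lambda_n((1+\varepsilon/4)x_n)\le C_0=C_0(\varepsilon,\eta)$. Choose $M>2C_0/\eta$, take $L$ from Lemma 2.2, and let $s=1+\varepsilon/2$. Again (2.13) holds.

The light blocks contribute at most $\eta/2$ to $\Lambda_n((1+\varepsilon)x_n)$, by Lemma 2.2(a). The heavy blocks contribute at most $\sum\pi_A+o(1)$, by (2.9). So (2.5), (2.14) and (2.15) yield
$$\Pr\{T_n\le x_n\}\le F_n((1+\varepsilon)x_n)+\eta/2+o(1),$$
again a contradiction. This proves (2.1), and the remaining assertions follow from it directly. $\square$

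We turn to almost sure behavior. By (2.11) and the Borel–Cantelli lemma, under (L),

$$\Lambda_n(x_n)/\log n\to\infty\quad\text{implies}\quad\liminf_nT_n/x_n\ge1\quad\text{a.s.}\tag{2.17}$$

For upper limits there is an exact test. A positive sequence $a_n$ is *slowly oscillating* if $a_m/a_n\to1$ whenever $n\to\infty$ and $m/n\to1$.

THEOREM 2.4. *Assume* (L′). *Let $f$ and $h_n^d\log\log n$ be bounded, and let $h_n$ and $a_n$ be slowly oscillating. Then, with $\inf\varnothing=\infty$,*

$$\limsup_n\frac{T_n}{a_n}=\Big(\limsup_n\frac{b_n}{a_n}\Big)\vee\inf\Big\{u>0:\sum_n\frac{1\wedge\Lambda_n(ua_n)}n<\infty\Big\}\quad\text{a.s.}\tag{2.18}$$

PROOF. Let $u$ exceed the right side of (2.18). Fix $\varepsilon\in(0,1/2)$, and take $\delta,L$ from Lemma 2.2 with $M=1$. Divide the integers into the intervals $\mathcal I_j=[e^{\delta'j},e^{\delta'(j+1)})$. Here $\delta'\le\delta$ is so small that, for large $j$, $h_n$ varies on $\mathcal I_j$ by a factor at most $e^\delta$, and $a_n$ by a factor at most $(1-\varepsilon)^{-1}$.

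Let $n_j$ minimize $\Lambda_n(ua_n)$ on $\mathcal I_j$, and put $x_j=ua_{n_j}/(1-\varepsilon)$. Then $\sum_j\Lambda_{n_j}((1-\varepsilon)x_j)<\infty$, and so $\gamma_{n_j}(x_j)\to0$. For large $j$ we have $x_j\ge b_m$ for all $m\in\mathcal I_j$. By (L′), $\sum_jn_j\Pr\{X\notin G_{n_j}\}<\infty$. So almost surely $X_1,\dots,X_{2n_j}\in G_{n_j}$ for all large $j$.

Use the blocks belonging to $n_j$ and the level $x_j$, with $s=1-\varepsilon/2$. Suppose that $\Psi(t)|Z_m(t)|>x_j$ for some $m\in\mathcal I_j$ and some $t$ outside the light blocks. As in the proof of (2.16), there is then a heavy $A$ and an $A$-cluster of $k_A$ points among $X_1,\dots,X_{2n_j}$. By (2.9), this has probability at most
$$C\sum_{A\text{ heavy}}N_A\mu_A^{k_A}\le C\Lambda_{n_j}((1-\varepsilon)x_j).$$
Lemma 2.2(b) gives the same bound for an exceedance on a light block. By the Borel–Cantelli lemma, $\limsup T_n/a_n\le u/(1-\varepsilon)^2$ a.s.

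For the converse, the left side of (2.18) is a.s. constant by the Hewitt–Savage law. Let $u$ exceed it, and put $x_n=(1+\varepsilon)ua_n$. Theorem 2.1 gives $F_n(x_n)\to1$. Thus $b_n\le x_n$ eventually, $\Lambda_n(x_n)\to0$, and $\gamma_n(x_n)\to0$ for every $L$. It remains to show that $\sum n^{-1}\Lambda_n((1+\varepsilon)x_n)<\infty$.

Suppose not, and take $\delta$ from Lemma 2.3(b). By (2.5) and (L′), the series still diverges with $\sum_A\Lambda_A$ in place of $\Lambda_n$. Maximize over each dyadic interval of indices, and pass to a suitable arithmetic progression of these intervals. This gives integers $n_j$ with

$$n_{j-1}\le\tfrac12(1-e^{-\delta})n_j,\qquad\sum_j\sum_A\Lambda_A((1+\varepsilon)x_{n_j})=\infty,$$

where the inner sum is over the blocks belonging to $n_j$.

Let $\xi_j$ be independent Poisson variables with means $\nu_j=e^{-\delta}n_j$, independent of the sample. Form $\tilde Z_{\nu_j}$ from the observations with indices in $(n_{j-1},n_{j-1}+\xi_j]$. Let $E_j$ be the event that $|\xi_j-\nu_j|\le3(n_j\log\log n_j)^{1/2}$ and that, at some test point,
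$$|\tilde Z_{\nu_j}(t)|>\hat y(t):=(x_{n_j}/\Psi(t))\vee(\kappa/2).$$
The first requirement fails with summable probability, so $\sum\Pr(E_j)=\infty$ by (2.10). For large $j$ the events $E_j$ use disjoint parts of the sample, and are therefore independent.

On $E_j$, let $\tau$ be the first such test point in a fixed enumeration, and let $A$ be its block. Then

$$Z_{n_j}(\tau)=\tilde Z_{\nu_j}(\tau)+(\nu_j-\xi_j)\int K\Big(\frac{s-\tau}{h_{n_j}}\Big)f(s)\,ds+R_j,$$

where $R_j$ is the centered sum over the other $n_j-\xi_j$ observations. The middle term is at most $C\sqrt{\mu_A}$ in absolute value, because $h_n^d\|f\|_\infty\log\log n$ is bounded.

Condition on $\xi_j$, on the observations used in $\tilde Z_{\nu_j}$, and on the indicators of all later $E_i$. Then $R_j$ has mean zero and variance at most $2\kappa^2\mu_A$. Moreover $\sqrt{\mu_A}\le2\hat y(\tau)/L$ for large $j$. For light blocks this holds by definition, and for heavy blocks because $\gamma_n(x_n)\to0$. Take $L$ large. By Chebyshev's inequality, with conditional probability at least $1/2$,
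$$T_{n_j}\ge(1-\varepsilon/2)x_{n_j}>ua_{n_j}.$$

We now use a standard device [cf. Baum, Katz and Stratton (1971)]. Decomposing according to the last $j\in[j_0,j_1]$ for which $E_j$ occurs, we get

$$\Pr\{T_{n_j}>ua_{n_j}\text{ for some }j\ge j_0\}\ge\tfrac12\Pr\Big(\bigcup_{j=j_0}^{j_1}E_j\Big)\to\tfrac12\qquad(j_1\to\infty).$$

This holds for every large $j_0$, which contradicts the choice of $u$. $\square$

Every cluster size can be the decisive one, as the next example shows.

EXAMPLE 2.5. Let $f(t)=e^{-|t|}/2$ on $\mathbf R$, $\Psi(t)=(1+|t|)^p$ and $h_n=n^{-1-a}$, with $a,p>0$. Then $b_n\to0$. The bounds on $V_k$ show that the $k$th term of $\theta$ contributes
$$n^{1-(k-1)a-k(u/(k\kappa))^{1/p}+o(1)}$$
to $\Lambda_n(u(\log n)^p)$. The terms with $k>2+1/a$ contribute $O(n^{-a})$ in total. By (2.17) and Theorem 2.4,

$$\frac{T_n}{(\log n)^p}\to\kappa\max_{k\ge1}k^{1-p}\big(1-(k-1)a\big)_+^p\quad\text{a.s.}$$

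For $p=1/2$ and $a=1/(2j-1)$, the maximum is attained only at $k=j$.

**3. The classical norming.** We now evaluate $\Lambda_n$ at the levels $u\lambda_n$. Put $\ell_n=\log h_n^{-d}$. In this section we assume:

(H) $h_n$ is nonincreasing, $\ell_n/\log\log n\to\infty$, and $nh_n^d\sim\rho_n\ell_n$ for a positive nondecreasing sequence $\rho_n$, with limit $\rho\in(0,\infty]$.

(S.a) $\operatorname{osc}(\{\Psi\le n\},h_n^\eta)\to0$ for every $\eta>0$.

(S.b) $f$ is bounded, and $\sup\{\Psi^2(t)f(s):t\in B,\ |s-t|\le h_0\}<\infty$ for some $h_0>0$.

Set $\lambda_n=\ell_n\sqrt{2\rho_n}$, so that $\lambda_n\sim(2nh_n^d\ell_n)^{1/2}$. Let $\sigma=\sup_B\sigma(t)$, where

$$\sigma(t)=\begin{cases}\|K\|_2\,\Psi(t)f^{1/2}(t),&\rho=\infty,\\ \sqrt{\rho/2}\,\Psi(t)f(t)\,J^{-1}\big(1/(\rho f(t))\big),&\rho<\infty.\end{cases}$$

Define two constants $c_*\le c^*$ in $[0,\infty]$ by

$$c_*=\inf\Big\{z>0:\sup_nn\Pr\{\kappa\Psi(X)>z\lambda_n\}<\infty\Big\},$$
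$$c^*=\inf\Big\{z>0:\sum_n\Pr\{\kappa\Psi(X)>z\lambda_n\}<\infty\Big\}.$$

THEOREM 3.1. *Assume* (H), (S.a) *and* (S.b), *and that $B=\mathbf R^d$ or $K(0)\ne0$. Then*

$$\limsup_nT_n/\lambda_n=\sigma\vee c^*\quad\text{a.s.}\tag{3.1}$$

*The sequence $T_n/\lambda_n$ is stochastically bounded if and only if $c_*<\infty$. In that case $\sigma<\infty$, $\liminf T_n/\lambda_n\ge\sigma$ a.s., and*

$$\frac{T_n}{\lambda_n}\vee c_*=\sigma\vee c_*\vee\max_{i\le n}\frac{\kappa\Psi(X_i)}{\lambda_n}+o_p(1).\tag{3.2}$$

PROOF. *Necessity.* This part follows GKZ. Suppose that $T_n/\lambda_n$ is stochastically bounded. Choose $u_0$ with $K(u_0)\ne0$, taking $u_0=0$ if $B\ne\mathbf R^d$. By (S.b), $\Psi(t)|EK((X-t)/h_n)|$ is bounded. Proposition 1.1(v) then shows that $\max_{i\le n}\Psi(X_i-h_nu_0)/\lambda_n$ is stochastically bounded.

By (S.a), $\Psi(X_i-h_nu_0)\ge n\wedge(\Psi(X_i)/2)$ for large $n$. Since $\lambda_n=o(\sqrt n)$, it follows that $\max_{i\le n}\Psi(X_i)/\lambda_n$ is stochastically bounded, and so $c_*<\infty$. By the Hewitt–Savage law, this also proves (3.1) when $c_*=\infty$.

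*Preliminaries for sufficiency.* From now on let $c_*<\infty$, and take $G_n=\{\Psi\le n\}$. As $\lambda_{n^2}=o(n)$, we have $\Pr\{X\notin G_n\}=O(n^{-2})$. So (L′) holds.

By (H), $1\ge(h_n/h_m)^d\ge(1-o(1))m/n$ for $n\ge m\to\infty$. Hence $h_n$ and $\lambda_n$ are slowly oscillating. Since $p\le\sqrt p$ for $p\le1$, (S.b) gives $b_n\le C(nh_n^d)^{1/2}=o(\lambda_n)$. Thus Theorems 2.1 and 2.4 apply, and $b_n$ can be ignored.

Fix $z>c_*$ and $\eta\in(0,1/4)$. For large $m$,

$$z\lambda_m<\kappa\Psi(t)\ \text{ and }\ \Psi(t)\le m\quad\text{imply}\quad f(t)\le Ce^{\eta\ell_m}/m.\tag{3.3}$$

Indeed, the points of $B$ within $h_m^\eta$ of $t$ have volume at least $e^{-\eta\ell_m}$. By (S.a), they satisfy $f\ge f(t)/2$ and $\kappa\Psi>z'\lambda_m$ for a fixed $z'\in(c_*,z)$. So they have probability at most $C/m$, and (3.3) follows.

If $\rho=\infty$, then $\sigma<\infty$ by (S.b). If $\rho<\infty$, then $\lambda_m\asymp\ell_m\sim\log m$, so (3.3) gives $\Psi\le C\log(1/f)$ wherever $\Psi$ is large. By (2.2), $fJ^{-1}(1/(\rho f))\le C/\log(1/f)$ for small $f$. So again $\sigma<\infty$.

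*Evaluation of $\Lambda_n$.* We claim that for each of the following values of $u$ there is $a>0$ such that, for large $n$,

$$\Lambda_n(u\lambda_n)\ge e^{a\ell_n}\qquad(0<u<\sigma),\tag{3.4}$$

$$\Lambda_n(u\lambda_n)=n\Pr\{\kappa\Psi(X)>u\lambda_n\}+O(e^{-a\ell_n})\qquad(u>\sigma\vee c_*).\tag{3.5}$$

Write $\mu=nh_n^df(t)$ and $y=u\lambda_n/\Psi(t)$. Define $\sigma_n(t)$ by $\Gamma(\mu,\sigma_n(t)\lambda_n/\Psi(t))=\ell_n$. On each set $\{f\ge f_0\}$ with $f_0>0$, we have $\mu\to\infty$ and $\sigma_n(t)/\sigma(t)\to1$ uniformly, by (2.2) and the continuity of $J^{-1}$.

If $u<\sigma$, then (2.3) gives $\Gamma(\mu,y)\le(1-2a)\ell_n$ on a fixed open set, for some $a>0$. This proves (3.4).

If $u>\sigma$, then (2.3) gives $\Gamma(\mu,y)\ge(1+a)\ell_n$ on $\{f\ge f_0\}$. This set has finite volume, so it contributes $O(e^{-a\ell_n})$ to $\Lambda_n(u\lambda_n)$.

For the remaining region we need a bound on $\theta$ that is linear in $\mu$. With $C_2=2^{d+1}$, we have for all $\tau\ge0$
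$$\theta(\mu,y)\le C\exp\{-\tau y/\kappa+C_2\mu\psi(\tau)\}.$$
For $\mu>1$ this follows from $J(w)\ge\varphi(w/\kappa)$. For $\mu\le1$ it follows from $\theta\le e^{-\tau y/\kappa}\sum_k(2^d\mu e^\tau)^k/k!$ and $e^\tau\le2\psi(\tau)+2$.

Given $\bar\mu\ge\mu$ and $\tau>0$, apply this bound at $\tau'=\tau+\frac{\tau}{\tau+2}\log(\bar\mu/\mu)$. Since $(\log\psi)'(r)\le1+2/r$, we have $\mu\psi(\tau')\le\bar\mu\psi(\tau)$. Therefore

$$\theta(\mu,y)\le C\frac\mu{\bar\mu}\,e^{-\tau w+C_2\bar\mu\psi(\tau)}\qquad\text{if }\mu\le\bar\mu,\ \ y\ge\kappa w,\ \ \tau(w-1)\ge2.\tag{3.6}$$

Now let $u>\sigma\vee c_*$, choose $z\in(c_*,u)$, and put $g=u/z>1$. Take $\eta$ and $a$ so small that $(g-C_2\eta)(1-3\eta)\ge1+2a$. Let $m_i=\lceil n/2^i\rceil$. Divide $\{\kappa\Psi\le z\lambda_n\}$ into $O(\log n)$ layers
$$D_i=\{z\lambda_{m_{i+1}}<\kappa\Psi\le z\lambda_{m_i}\},$$
in which $m_{i+1}$ exceeds a large constant, and a remainder $D$, on which $\Psi$ is bounded independently of $n$.

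Consider a layer $D_i$, and put
$$m=m_i,\qquad r=\rho_n/\rho_m\ge1,\qquad s=\ell_n/\ell_m\ge1,\qquad q=e^{(1-2\eta)\ell_m}.$$
Apply (3.3) with index $m_{i+1}$, and recall that $m\sim\rho_m\ell_me^{\ell_m}$. This shows that on $D_i$
$$\mu\le\bar\mu:=rs/q,\qquad y/\kappa\ge w:=gs\sqrt r.$$

Choose $\tau=\log(1+\eta q/\sqrt r)$. Since $\psi(\tau)\le(e^\tau-1)\tau$, and since $\sqrt r\,\tau$ increases with $r$,
$$\bar\mu\psi(\tau)\le\eta s\sqrt r\,\tau,\qquad\sqrt r\,\tau\ge\log(1+\eta q)\ge(1-3\eta)\ell_m.$$
In particular $\tau(w-1)\ge(g-1)\sqrt r\,\tau\ge2$. So (3.6) gives $\theta\le C(\mu/\bar\mu)e^{-(1+2a)\ell_n}$ on $D_i$. Also,
$$\frac1{h_n^d}\int_{D_i}\frac\mu{\bar\mu}\,dt=\frac{n\Pr\{X\in D_i\}}{\bar\mu}\le\frac{Cnq}{mrs}\le Ce^{\ell_n}.$$
All layers together therefore contribute $O(e^{-2a\ell_n}\log n)=O(e^{-a\ell_n})$.

On $D\cap\{f<f_0\}$, apply (3.6) with $\bar\mu=2f_0\rho_n\ell_n$, $w=c\,\ell_n\sqrt{\rho_n}$ and $\tau=3\ell_n/w$, where $c$ does not depend on $f_0$. Since $\tau$ is bounded, $C_2\bar\mu\psi(\tau)\le Cf_0\ell_n\le\ell_n$ for small $f_0$. This set thus contributes at most $C(n/\bar\mu)e^{-2\ell_n}=O(e^{-\ell_n})$.

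There remains $\{\kappa\Psi>z\lambda_n\}$, which has probability $O(1/n)$. Its part outside $G_n$ contributes $O(1/n)$. On its part inside $G_n$, (3.3) gives $\mu\le Ce^{-(1-\eta)\ell_n}$, and $\theta=\mu1_{\{y<\kappa\}}+O(\mu^2)$. This proves (3.5), after decreasing $a$ if necessary.

*Almost sure limits.* By (H), (3.4) and (2.17), $\liminf T_n/\lambda_n\ge\sigma$ a.s.

Next, let $u>\limsup T_n/\lambda_n$. Then $\Lambda_n(u\lambda_n)\to0$ by Theorem 2.1. By Lemma 2.3(a), eventually $\mu\le1$ on $\{\kappa\Psi>u\lambda_n\}\cap G_n$, so that $\theta\ge\mu$ there. Hence $n\Pr\{\kappa\Psi(X)>u\lambda_n\}\to0$. This shows that $\limsup T_n/\lambda_n\ge c_*$.

For $u>\sigma\vee c_*$, let $p_n=\Pr\{\kappa\Psi(X)>u\lambda_n\}$. By (3.5) and (H), the series in (2.18) converges if and only if $\sum(n^{-1}\wedge p_n)<\infty$. Since $p_n$ is eventually nonincreasing, Cauchy condensation shows that this is equivalent to $\sum p_n<\infty$. Theorem 2.4 now gives (3.1).

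*Proof of* (3.2). Let $Y_n$ be its left side, and let $Y_n'$ be the maximum on its right side. For fixed integers $R$ and large $n$ we have $\lambda_{Rn}\le2\sqrt R\,\lambda_n$. So, for $z>c_*$,
$$\limsup_nn\Pr\{\kappa\Psi(X)>2z\sqrt R\,\lambda_n\}\le C/R,$$
and $Y_n'$ is tight. By Theorem 2.1, (3.4) and (3.5), $Y_n$ has the same limit law as $Y_n'$ along any subsequence on which $Y_n'$ converges in law. In particular $Y_n$ is tight, and $E\arctan Y_n-E\arctan Y_n'\to0$. It therefore suffices to show that $Y_n\ge Y_n'-o_p(1)$.

For $z>c_*$, the blocks meeting $\{\kappa\Psi>z\lambda_n\}\cap G_n$ have total probability $O(1/n)$. On them $\mu_A\to0$ uniformly, by (3.3). So, with probability tending to one, every $X_i$ with $\kappa\Psi(X_i)>z\lambda_n$ lies in some $A^\circ$ and has no other observation within distance $h_n$. For such $i$, $T_n\ge(1-o(1))\kappa\Psi(X_i)$. Together with $\liminf T_n/\lambda_n\ge\sigma$, this gives the required inequality on letting $z\downarrow c_*$. $\square$

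REMARK 3.2. The bandwidth conditions of GKZ imply (H) with $\rho=\infty$. For such bandwidths, their conditions (W.c) and (WD.b) imply (S.a). Their conditions (D.a), (D.b) and (WD.a)$_\beta$ with $\beta<1/2$ imply (S.b). In their setting $\lambda_n$ is regularly varying with positive exponent, so $c_*,c^*\in\{0,\infty\}$. Thus, when $B$ is a box and $\sup|K|=\operatorname{ess\,sup}|K|$, Theorem 3.1 contains their Theorems 2.1 and 2.7. More generally, (3.2) shows that (1.2) holds, with $\sigma$ as its constant, whenever $c_*\le\sigma<\infty$.

We end with three examples outside the setting of GKZ. In each, $d=1$, $f(t)=e^{-|t|}/2$, and $\log\Psi$ is uniformly continuous.

EXAMPLE 3.3. Let $\Psi(t)=\exp(|t|/2-\sqrt{|t|})$ and $h_n=\exp(-a\sqrt{\log n})$, with $a>0$. The bandwidth is slowly varying, and $\Psi f^\beta$ is unbounded for every $\beta<1/2$. For each $z>0$,
$$\Pr\{\Psi(X)>z\lambda_n\}\asymp n^{-1}(\log n)^{-1/2}e^{-(2-a)\sqrt{\log n}}.$$
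If $a<2$, then $T_n/\lambda_n\to\sigma$ a.s. If $a=2$, the convergence holds in probability, but the upper limit is a.s. infinite. If $a>2$, the sequence is not stochastically bounded.

EXAMPLE 3.4. Let $\Psi(t)=(1+|t|)^p$ and $h_n=\rho n^{-1}\log n$. Then $c_*=c^*$ equals $0$, $\kappa/\sqrt{2\rho}$ or $\infty$, according as $p<1$, $p=1$ or $p>1$. For $p=1$, (2.2) gives $\sigma(t)\to\kappa/\sqrt{2\rho}$ as $|t|\to\infty$, so $c^*\le\sigma$. Hence $T_n/\log n$ is stochastically bounded if and only if $p\le1$, and in that case

$$\frac{T_n}{\log n}\to\sup_t\,\Psi(t)\,\rho f(t)\,J^{-1}\Big(\frac1{\rho f(t)}\Big)\quad\text{a.s.}$$

EXAMPLE 3.5. Let $h_n=n^{-1}\log n\,(\log\log n)^2$ for large $n$. Then $nh_n/\log n\to\infty$ and $\lambda_n\sim\sqrt2\log n\log\log n$. Let

$$\Psi(t)=\tfrac14|t|\log|t|\,(2+\sin\log|t|),\qquad|t|\ge t_0.$$

This function increases with $|t|$. Put $\kappa_0=\kappa/(4\sqrt2)$. If $t_0$ is large, $\Psi$ has a positive continuous extension to $\mathbf R$ with $\sigma<\kappa_0$.

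The product $\Psi f^\beta$ is bounded for every $\beta>0$. For large $n$, the inequality $\Psi(X)>(nh_n|\log h_n|)^{1/2}$ forces $|X|>1.3\log n$, so the convergence test of GKZ is satisfied. Since $\max_{i\le n}|X_i|\sim\log n$ a.s., the maximum on the right side of (1.2) equals
$$\kappa_0(2+\sin\log\log n)+o(1)\quad\text{a.s.}$$
We claim that, nevertheless,

$$T_n/\lambda_n\to3\kappa_0\quad\text{a.s.}\tag{3.7}$$

The bound $\Psi(t)\le\frac34|t|\log|t|$ for $|t|\geq t_0$ gives $c^*\le3\kappa_0$. So the upper bound follows from (3.1).

For the lower bound, fix a small $\varepsilon>0$. The numbers $\log k$ are dense modulo $2\pi$. Hence there is $k_0$ with the following property: for every large $n$, some $k\le k_0$ makes $s=(1-\varepsilon)k^{-1}\log n$ satisfy $\sin\log s\ge1-\varepsilon$. Put $x_n=3\kappa_0(1-3\varepsilon)\lambda_n$. For $t\in[s,s+1]$ and large $n$,
$$n^{-(1-\varepsilon)/k}\le nh_nf(t)\le1,\qquad x_n/\Psi(t)\le(1-\varepsilon)k\kappa.$$
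By (2.4), $\Lambda_n(x_n)\ge ch_n^{-1}n^{-(1-\varepsilon)}\ge n^{\varepsilon/2}$. Now (2.17) proves (3.7).

Thus (1.2) fails, and the almost sure limit is finite but larger than $\|K\|_2\|\Psi f^{1/2}\|_\infty$. The limit is reached through clusters whose size changes with $n$. The example also shows that $c_*$ cannot be removed from (3.2).
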